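\documentclass[12pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Wandering of Optimal Alignments and the Rate of Convergence of the Mean Longest Common Subsequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $LC_n$ be the length of the longest common subsequences of two independent words of length $n$, whose letters are i.i.d.\ on a finite alphabet. Let $\gamma=\lim\E LC_n/n$, let $\beta$ be the upper growth exponent of $\gamma n-\E LC_n$, and let $\xi$ be the transversal exponent of the optimal alignments. Assume that the shape function has curvature power $\kappa\in(1,\infty)$ at $(1,1)$. We prove that the value $\xi=(2\kappa-1)/(2\kappa)$, predicted by Houdr\'e and Xu, is correct if and only if $\beta=1/2$, that is, if and only if Alexander's bound on the rate of convergence has the right exponent. If, in addition, the exponent of this rate is the same for asymptotically equal lengths as for equal lengths, then $\beta=\kappa\xi-(\kappa-1)$. This is the KPZ relation, with the error of the mean in place of the standard deviation.
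\end{abstract}

\section{Introduction}

The KPZ relation $\chi=2\xi-1$ ties the exponent $\chi$ of the standard deviation of a passage time to the transversal exponent $\xi$ of the geodesics. If the shape function has curvature power $\kappa$, it reads
\begin{equation}\label{eq:kpz}
\chi=\kappa\xi-(\kappa-1).
\end{equation}
In first passage percolation, one of the two inequalities goes back to Newman and Piza \cite{NP}. Chatterjee \cite{Ch} proved the relation assuming that the exponents exist in a strong sense, and Auffinger and Damron \cite{AD} simplified his proof. For rotationally invariant models, inductions on the scale have since given scaling relations \cite{BSS} and the bound $\chi<1/2$ \cite{AB}. In all these models, distant regions of the environment are independent.

Longest common subsequences (LCSs) form a last passage model without this independence, since one letter acts on a whole row or column of the grid. Houdr\'e and Matzinger \cite{HM} confined the optimal alignments to a sector around the diagonal. Assuming a finite curvature power, Houdr\'e and Xu \cite{HX} obtained $\xi\le(2\kappa+2)/(2\kappa+3)$, a bound which the argument of \cite{NP} lowers to $(2\kappa-1)/(2\kappa)$. The variance of the LCS length $LC_n$ is known to be linear for sufficiently biased letters \cite{LM,HMa}. Inserting $\chi=1/2$ in \eqref{eq:kpz}, Houdr\'e and Xu therefore predicted that
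\begin{equation}\label{eq:conj}
\xi=\frac{2\kappa-1}{2\kappa},
\end{equation}
and they conjectured that this value is $3/4$.

A seemingly different problem is the speed at which $\E LC_n/n$ approaches its limit, the Chv\'atal--Sankoff constant $\gamma$. Alexander \cite{Al} proved that $\gamma n-\E LC_n=O(\sqrt{n\ln n})$; see also \cite{Rh}. Simulations with uniform letters led Bukh and Cox \cite{BC} to conjecture that the true order is $n^{1/3}$.

We show that the two problems are tied together. Under the curvature assumption of \cite{HX}, with $\kappa>1$, the prediction \eqref{eq:conj} holds exactly when Alexander's exponent $1/2$ is sharp. In particular, no letter distribution satisfies both the conjecture ``$\kappa=2$ and $\xi=3/4$'' and the rate $n^{1/3}$. If moreover the exponent of the rate does not jump at the diagonal, then \eqref{eq:kpz} holds with that exponent in place of $\chi$. Our exponents are defined through upper limits, and no concentration at the corresponding scales is assumed.

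The reason for the substitution is that an unusual stretch of one word affects all competing alignments at once. It can contribute to the variance without influencing which alignment wins. The main task is to show that, once these common contributions are removed, the remaining fluctuations are controlled by the means alone.

Let us describe the model. The letters $X_i,Y_j$, $i,j\in\Z$, are i.i.d.\ on a finite alphabet. For $u\le v$ in $\Z^2$ (coordinatewise), $L(u,v)$ is the LCS length of $X_{u_1+1}\cdots X_{v_1}$ and $Y_{u_2+1}\cdots Y_{v_2}$. Write
\[
\e_1=(1,0),\quad\e_2=(0,1),\quad\one=(1,1),\quad\e=(-1,1),
\]
so that $LC_n=L(0,n\one)$. A \emph{path} has steps $\e_1$, $\e_2$ and $\one$, a step $\one$ into $(i,j)$ being allowed only if $X_i=Y_j$. Then $L(u,v)$ is the largest number of steps $\one$ on a path from $u$ to $v$. The maximizing paths, or \emph{geodesics}, represent the optimal alignments. The \emph{level} of a point $z$ is $|z|=z_1+z_2$, and its \emph{height} is $h(z)=z_2-z_1$. Let $W_n$ be the maximum of $|h|$ over all the geodesics from $0$ to $n\one$, and, following \cite{HX}, let
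\[
\xi=\inf\{a>0:\ \PP(W_n\le n^a)\to1\}.
\]

Section \ref{sec:prelim} collects properties of the mean and states the results. Section \ref{sec:proof} first bounds the height of the geodesics at one level. It then proves a concentration inequality for nearly additive functions of two words, uses it in an induction on the exponent, and deduces the main theorem. Section \ref{sec:remarks} discusses the case $\kappa=2$ and what remains open.

\section{Preliminaries and Main Results}\label{sec:prelim}

Let $F(v)=\E L(0,v)$ and $\bar L(u,v)=L(u,v)-F(v-u)$. One letter changes $L$ by at most one, so
\begin{equation}\label{eq:azuma}
\PP(|\bar L(u,v)|\ge t)\le2\exp(-2t^2/|v-u|).
\end{equation}
For $u\le v\le w$, the \emph{defect}
\[
\Delta(u,v,w)=L(u,w)-L(u,v)-L(v,w)
\]
is non-negative. Consequently, the shape function $g(x)=\lim_kF(\lfloor kx\rfloor)/k$ exists on $[0,\infty)^2$. It is concave, homogeneous, symmetric and Lipschitz, and $F\le g$. Set $\gamma=g(\one)$, $g_\perp(q)=g(1-q,1+q)$, and
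\[
\Phi(v)=\tfrac{\gamma}{2}|v|-g(v),\qquad r(v)=g(v)-F(v),\qquad m(v)=\Phi(v)+r(v).
\]
These functions are non-negative, and $\Phi$ is convex and subadditive. Put
\[
D_n=r(n\one)=\gamma n-\E LC_n.
\]

The height of a path is a continuous function of the level, by linear interpolation. The underlying graph is planar, so two paths having the same height at some level share a vertex. We use this repeatedly.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $f\in\{\e_1,\e_2,\e\}$ and $v\pm f\ge0$, then $F(v+f)+F(v-f)\le2F(v)$.
\item[(b)] $r(v)\le1+\sqrt{|v|\ln(1+|v|)/2}$.
\item[(c)] If $v_k/k\to x\in(0,\infty)^2$ and $g$ is differentiable at $x$, then $F(v_k+u)-F(v_k)\to\nabla g(x)\cdot u$ for every $u\in\Z^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Geodesics from $0$ to $v+f$ and from $f$ to $v$ share a vertex. Exchanging their ends gives
\[
L(0,v+f)+L(f,v)\le L(0,v)+L(f,v+f),
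\]
and (a) follows.

For (b) we use the argument of \cite{Al,Rh}. Cut a geodesic from $0$ to $kv$ at the levels $|v|,2|v|,\dots$, losing at most one match per cut. There are at most $(1+|v|)^k$ choices for the cut points. For each choice, the sum of the $k$ passage times has mean at most $kF(v)$, by (a) with $f=\e$, and is subgaussian with variance parameter $k|v|/4$. Hence
\[
F(kv)\le k+kF(v)+k\sqrt{|v|\ln(1+|v|)/2}.
\]
Divide by $k$ and let $k\to\infty$.

By (a), $F(v_k+\e_i)-F(v_k)$ lies between the forward and backward difference quotients of $F$ over $\lfloor\eps k\rfloor$ steps. Letting $k\to\infty$ and then $\eps\to0$ proves (c) for $u=\e_i$, and thus for all $u$.
\end{proof}

\begin{defn}
The shape function has \emph{curvature power} $\kappa$ at $(1,1)$ if, for some $c,C>0$ and all $q$ near $0$,
\[
c|q|^\kappa\le g_\perp(0)-g_\perp(q)\le C|q|^\kappa .
\]
The \emph{rate exponents}, on the diagonal and near it, are
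\[
\beta=\limsup_{n\to\infty}\frac{\ln(1+D_n)}{\ln n},\qquad
\beta^*=\lim_{q\downarrow0}\ \limsup_{\substack{|v|\to\infty\\|h(v)|\le q|v|}}\frac{\ln(1+r(v))}{\ln|v|}.
\]
\end{defn}

By Lemma \ref{lem:basic}(b), $0\le\beta\le\beta^*\le1/2$. Since $g_\perp$ is even and concave, curvature power $\kappa$ implies, after a change of constants,
\begin{equation}\label{eq:curv}
c\,\frac{|h(v)|^\kappa}{|v|^{\kappa-1}}\le\Phi(v)\le C\,\frac{|h(v)|^\kappa}{|v|^{\kappa-1}},\qquad v\in[0,\infty)^2\setminus\{0\}.
\end{equation}
We write
\[
a(\lambda)=\frac{\kappa-1+\lambda}{\kappa}.
\]

\begin{thm}\label{thm:main}
Let $g$ have curvature power $\kappa\in(1,\infty)$ at $(1,1)$.
\begin{enumerate}
\item[(i)] For every $\lambda>\beta^*$ there is $c>0$ such that, for $n$ large enough,
\[
\PP\big(W_n>n^{a(\lambda)}\big)+\PP\big(\Delta(0,n\one,2n\one)>n^\lambda\big)\le\exp(-n^c).
\]
\item[(ii)] $\displaystyle\xi\le a(\beta)+\frac{\beta^*-\beta}{2\kappa-1}$.
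\item[(iii)] If $\beta^*=\beta$, then $\beta=\kappa\xi-(\kappa-1)$.
\end{enumerate}
\end{thm}

The following consequence involves only words of equal lengths.

\begin{cor}\label{cor:equiv}
Let $g$ have curvature power $\kappa\in(1,\infty)$ at $(1,1)$. Then $\xi=(2\kappa-1)/(2\kappa)$ if and only if $\beta=1/2$.
\end{cor}

\begin{proof}
Note that $a(1/2)=(2\kappa-1)/(2\kappa)$. If $\beta=1/2$, then $\beta^*=\beta$ and (iii) applies. If $\beta<1/2$, then (ii) and $2\kappa-1>\kappa$ give $\xi<a(\beta)+(1/2-\beta)/\kappa=a(1/2)$.
\end{proof}

Part (ii) rests on a bound at a single level, which needs no assumption on the shape function.

\begin{thm}\label{thm:level}
Let $s\in(0,1)$ satisfy $n(\gamma-g_\perp(s))>\max_{0\le j\le n}D_j$. Then, for all integers $0\le t\le n$ and $y\ge1$,
\[
\PP(\text{some geodesic from $0$ to $n\one$ has $|h|\ge2y$ at level $2t$})\le\frac{4ns}{y}.
\]
\end{thm}

Below, $c$ and $C$ denote positive constants which may change from line to line. They may depend on the letter distribution and on fixed exponents, but not on the large parameters.

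\section{Proof of Main Results}\label{sec:proof}

\subsection{Heights at a Fixed Level}

We compare passage times to two distant targets, an idea familiar from the use of Busemann functions in \cite{Ho}.

\begin{proof}[Proof of Theorem \ref{thm:level}]
Approximating $s$ from above, we may assume that $g_\perp$ is differentiable at $s$. We may also assume that $y\le n$. Let $\theta=\gamma-g_\perp(s)>0$ and $\mu=-g_\perp'(s)$, so that $s\mu\ge\theta$ by concavity. At $x_\pm=\one\pm s\e$,
\[
\nabla g(x_\pm)\cdot\e=\mp\mu,\qquad\nabla g(x_\pm)\cdot\one=\gamma-\theta+s\mu .
\]
For $k$ large, let $z_\pm=\lfloor kx_\pm\rfloor$, and set
\[
J(u,v)=\Delta(u,v,z_-),\qquad\Psi(u)=L(u,z_+)-L(u,z_-).
\]
Then $J\ge0$ and $J(u,w)\le J(u,v)+J(v,w)$, with equality when $v$ is on a geodesic from $u$ to $w$. Superadditivity also gives
\begin{equation}\label{eq:psi}
\Psi(0)\ge\Psi(v)-J(0,v).
\end{equation}
By Lemma \ref{lem:basic}(c), for fixed $u$, $0\le j\le n$ and $i\in\Z$, as $k\to\infty$,
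\begin{gather}
\E J(u,u+j\one)\to j(s\mu-\theta)+D_j\le ns\mu,\label{eq:lim1}\\
\E\Psi(2n\one+i\e)-\E\Psi(0)\to2\mu i.\label{eq:lim2}
\end{gather}

Let $p=t\one+y\e$, $q=n\one+y\e$, $q'=2n\one+y\e$, and
\[
S=J(0,n\one)+J(n\one,2n\one)+J(p,q)+J(q,q').
\]
Always $J(0,2n\one)\le S$. Let $A$ be the event that some geodesic from $0$ to $n\one$ has height at least $2y$ at level $2t$. On $A$, that geodesic shares a vertex $x$ with a geodesic from $p$ to $q$. Therefore
\[
J(0,q')\le J(0,x)+J(x,q)+J(q,q')\le S.
\]
Applying \eqref{eq:psi} to $v=q'$ on $A$, and to $v=2n\one$ off $A$, yields
\[
\mathbb{I}_A\,\big(\Psi(q')-\Psi(2n\one)\big)\le\Psi(0)-\Psi(2n\one)+S.
\]
The event $A$ depends on letters of index at most $n$, and the factor next to it on letters of index larger than $n$. Taking expectations and using \eqref{eq:lim1} and \eqref{eq:lim2}, we get $2\mu y\,\PP(A)\le4ns\mu$. Negative heights are treated by exchanging the words.
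\end{proof}

\subsection{Concentration of Nearly Additive Functions}

The next lemma turns a bound on the first moment into a tail bound. Its proof applies twice the stopping argument behind the John--Nirenberg inequality for martingales (see \cite{Ga}).

\begin{lem}\label{lem:jn}
Let $B>0$ and $0<p\le1$. Let $Z$ be a real function of at most $M$ letters of each word, which changes by at most $B$ when one letter is changed. Suppose that, for every $i$,
\[
Z=U_i(X_{\le i},Y)+V_i(X_{>i},Y)+Q_i,\qquad\E(|Q_i|-B)_+\le pB,
\]
and that the same holds with the words exchanged. Then, for every integer $k\ge1$,
\[
\PP\big(|Z|>288k^2(\E|Z|+B)\big)\le2^{1-k}+3(M+1)\sqrt p .
\]
\end{lem}

\begin{proof}
First, let $Z$ be a function of a single word of length $M$, with values in a normed space, satisfying the corresponding assumptions in norm. With $H=2\E\|Z\|+8B$, we claim that
\begin{equation}\label{eq:oneword}
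\PP(\|Z\|>4kH)\le2^{-k}+(M+1)p.
\end{equation}
Let $\mathcal F_i$ be generated by the first $i$ letters, and let $Z_i=\E[Z\mid\mathcal F_i]$. Call $i$ \emph{good} if $\E[\|Q_i\|\mid\mathcal F_i]\le2B$. By Markov's inequality, this fails with probability at most $p$. Independence and Jensen's inequality give
\[
\E\|V_i-\E V_i\|\le2\E\|U_i+V_i\|\le2\E\|Z\|+4B.
\]
Since $Z-Z_i=(V_i-\E V_i)+(Q_i-\E[Q_i\mid\mathcal F_i])$, it follows that
\[
\E[\|Z-Z_i\|\mid\mathcal F_i]\le H\quad\text{whenever $i$ is good.}
\]

Let $\tau_0=0$, and let $\tau_{j+1}$ be the first $i\in(\tau_j,M]$ with $\|Z_i-Z_{\tau_j}\|>2H$, or $\infty$ if there is none. Let $A_j$ be the event that $\tau_0,\dots,\tau_j$ are finite and good. Then
\[
2H\,\PP(A_{j+1})\le\E[\|Z_{\tau_{j+1}}-Z_{\tau_j}\|;A_{j+1}]\le\E[\|Z-Z_{\tau_j}\|;A_j]\le H\,\PP(A_j),
\]
so $\PP(A_k)\le2^{-k}$. If all the indices are good and $A_k$ fails, then $\tau_k=\infty$ and $\|Z-\E Z\|\le k(2H+B)$. This proves \eqref{eq:oneword}.

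For two words, let $H=2\E|Z|+8B$, and regard $Z$ as a function of $Y$ with values in the space $L^1$ of functions of $X$. By \eqref{eq:oneword}, $\E[|Z|\mid Y]\le4kH$ outside an event of probability at most $2^{-k}+(M+1)p$. Outside a further event of probability at most $(M+1)\sqrt p$, all the remainders for the cuts of $X$ satisfy $\E[(|Q_i|-B)_+\mid Y]\le\sqrt p\,B$. For each remaining value of $Y$, apply \eqref{eq:oneword} to the word $X$, with $\sqrt p$ in place of $p$.
\end{proof}

\subsection{Chains and Relative Fluctuations}

From now on, $g$ has curvature power $\kappa\in(1,\infty)$. Given an exponent $\lambda\in(0,1)$ and a large parameter $\Lambda$, set
\[
N=\Lambda^{1/\lambda},\qquad R=N^{a(\lambda)}=(\Lambda N^{\kappa-1})^{1/\kappa}.
\]
Thus $\Lambda\le R\le N$. A vector $v\in\Z^2$, $v\ge0$, is \emph{admissible} for $(\Lambda,\lambda)$ if $|v|\le N$ and $\Phi(v)\le\Lambda$. By \eqref{eq:curv}, it then satisfies $|h(v)|\le CR$. A pair $(u,v)$ is admissible if $v-u$ is admissible and $|h(u)|\le R$.

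All the estimates are for $\Lambda$ large enough. Multiplying $\Lambda$ by a constant multiplies $N$ and $R$ by constants. We may therefore use our estimates for vectors and pairs which are admissible up to constant factors, after a slight decrease of the exponents gained.

A family of events holds \emph{with overwhelming probability} (w.o.p.) if, for some $c>0$, each of them has probability at least $1-\exp(-\Lambda^c)$. Polynomially many such events hold simultaneously w.o.p. In particular, such a bound for fixed points also applies to random points in a box of polynomial size.

If $b>\beta^*$, then
\begin{equation}\label{eq:bias}
r(v)\le C\big(|v|^b+\Phi(v)^{2/3}\big).
\end{equation}
In a thin cone around the diagonal, this is the definition of $\beta^*$. Outside the cone, $\Phi(v)\ge c|v|$ and Lemma \ref{lem:basic}(b) applies. Hence, if $\lambda>\beta^*$, there is $\delta_0>0$ such that
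\begin{equation}\label{eq:bias2}
r(v)\le\Lambda^{1-\delta_0}\quad\text{for all admissible }v.
\end{equation}

For a \emph{chain} $\pi=(u_0\le\dots\le u_k)$, let $L(\pi)=\sum_iL(u_{i-1},u_i)$ and $m(\pi)=\sum_im(u_i-u_{i-1})$. The defect $L(u_0,u_k)-L(\pi)$ of the chain is non-negative, with mean $m(\pi)-m(u_k-u_0)$. So two chains with the same endpoints satisfy
\begin{equation}\label{eq:chains}
\E|L(\pi)-L(\pi')|\le m(\pi)+m(\pi').
\end{equation}

We now remove the contributions shared by competing chains. For $i\le j$, let
\[
T(i,j)=\bar L(i\one,j\one),\qquad\psi(i,j)=\E[T(i,j)\mid Y],\qquad\psi(j,i)=-\psi(i,j),
\]
and write $\psi(u)=\psi(u_1,u_2)$. For $u\le v$, define the centered variables
\begin{align*}
Z(u,v)&=\bar L(u,v)-\psi(u_2,v_2)-T(u_1,v_1)+\psi(u_1,v_1),\\
Z'(u,v)&=\bar L(u,v)-T(u_1,v_1)+\psi(u)-\psi(v).
\end{align*}
The variable $Z$ depends only on letters with indices in $(u_1,v_1]\cup(u_2,v_2]$. The variable $Z'$ is convenient along chains, because
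\begin{equation}\label{eq:decomp}
L(u,v)=\tfrac\gamma2|v-u|+\psi(v)-\psi(u)+T(u_1,v_1)-m(v-u)+Z'(u,v).
\end{equation}
Their difference is
\begin{multline}\label{eq:circ}
Z'-Z=[\psi(u_1,u_2)+\psi(u_2,v_2)+\psi(v_2,u_1)]\\
+[\psi(u_1,v_2)+\psi(v_2,v_1)+\psi(v_1,u_1)].
\end{multline}
Each bracket equals $\pm(\E[\Delta\mid Y]-\E\Delta)$, where $\Delta$ is the defect of three points on the diagonal.

\begin{lem}\label{lem:crude}
If $\beta^*<\lambda<1$, there is $\delta>0$ such that every admissible pair satisfies
\[
\E|Z(u,v)|\le C\Phi(v-u)+\Lambda^{1-\delta}.
\]
\end{lem}

\begin{proof}
Write $S^\circ=S-\E[S\mid Y]$, and let
\[
u'=u+(v_1-u_1)\one,\qquad u''=u+(v_2-u_2)\one,\qquad w=u+|v-u|\one .
\]
By the stationarity of $X$, $\E[\bar L(u,u'')\mid Y]=\psi(u_2,v_2)$. Thus
\begin{multline*}
Z(u,v)=\big(L(u,v)-L(u,u')\big)^\circ+\E[\bar L(u,v)-\bar L(u,u'')\mid Y]\\
+\big(L(u,u')-L(u_1\one,v_1\one)\big)^\circ .
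\end{multline*}
We bound the three terms using the fact that, in a sum of independent centered variables, each summand has $L^1$ norm at most that of the sum.

The difference between the weights of the chains $(u,v,w)$ and $(u,u',w)$ is
\[
[L(u,v)-L(u,u')]+[L(v,w)-L(u',w)].
\]
Since $v_1=u_1'$, the two brackets are independent given $Y$. Also, $w-v$ is the mirror image of $v-u$, and the second chain has diagonal steps. By \eqref{eq:chains} and \eqref{eq:bias2}, the first term has $L^1$ norm at most $C\Phi(v-u)+C\Lambda^{1-\delta_0}$.

For the second term, use the chains $(u,v,w)$ and $(u,u'',w)$. Since $v_2=u_2''$, the conditional expectations given $Y$ of the two corresponding brackets are independent. The same bound follows.

For the third term, choose $b>\beta^*$ and $\theta>0$ with $(1+\theta)b<\lambda$. Let $j=\lceil N^{1+\theta}\rceil$, $o=(u_1-j)\one$ and $o'=(v_1+j)\one$. The chains $(o,u,u',o')$ and $(o,u_1\one,v_1\one,o')$ have the same first coordinates. So the difference of their weights is a sum of three terms which are independent given $Y$, the middle one being $L(u,u')-L(u_1\one,v_1\one)$. The only steps which are not diagonal are $(j,j\pm h(u))$, and for these
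\[
\Phi\le CR^\kappa/j^{\kappa-1}\le C\Lambda N^{-\theta(\kappa-1)}.
\]
By \eqref{eq:chains} and \eqref{eq:bias}, the third term has $L^1$ norm at most
\[
C\big(\Lambda N^{-\theta(\kappa-1)}+N^{(1+\theta)b}+\Lambda^{2/3}\big).
\]
Since $\kappa>1$, this is smaller than $\Lambda$ by a power of $\Lambda$.
\end{proof}

\subsection{Induction on the Exponent}

A \emph{straight cut} of a segment $[u,w]$ is a lattice point $z$, with $u\le z\le w$, at distance at most $2$ from the segment. Since $\Phi$ is homogeneous and Lipschitz, it satisfies $\Phi(z-u)+\Phi(w-z)\le\Phi(w-u)+C$. Consider the following property of $\lambda\in(0,1)$.

\begin{quote}
$G(\lambda)$: there is $\delta>0$ such that $\Delta(0,z,w)\le\Lambda^{1-\delta}$ w.o.p., for $w$ admissible for $(\Lambda,\lambda)$ and $z$ a straight cut of $[0,w]$.
\end{quote}

By \eqref{eq:azuma} and Lemma \ref{lem:basic}(b), $G(\lambda)$ holds for $\lambda>1/2$. We shall lower the exponent to $\beta^*$. Improving tails by cutting into shorter pieces, and combining a small typical size with a weaker tail bound, also underlie \cite{GH,BSS,AB}. In the next three lemmas we assume that
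\begin{equation}\label{eq:standing}
\beta^*<\lambda<1,\quad\text{and}\quad G(\lambda')\text{ holds for all }\lambda'\in(\lambda,1).
\end{equation}
This has two immediate consequences for the defect of a straight cut of a vector $w$ admissible for $(\Lambda,\lambda)$.
\begin{enumerate}
\item[(A)] For every $\eps>0$, it is at most $\Lambda^{1+\eps}$ w.o.p. Indeed, $w$ is admissible for $(\Lambda^{\lambda'/\lambda},\lambda')$.
\item[(B)] For every $\rho>0$ there is $\delta>0$ such that, if $|w|\le N^{1-\rho}$, it is at most $\Lambda^{1-\delta}$ w.o.p. Indeed, $w$ is then admissible for $(\Lambda,\lambda')$, for some $\lambda'>\lambda$ depending only on $\lambda$ and $\rho$.
\end{enumerate}

\begin{lem}\label{lem:fluct}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item[(a)] There is $\eta>0$ such that $\E|Z'(u,v)|\le\Lambda^{1-\eta}$ for all admissible pairs.
\item[(b)] For every $\rho>0$ there is $\delta>0$ such that $|Z'(u,v)|\le\Lambda^{1-\delta}$ w.o.p., for admissible pairs with $|v-u|\le N^{1-\rho}$.
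\end{enumerate}
\end{lem}

\begin{proof}
Let $(u,v)$ be admissible. Suppose that $B\ge1$ bounds, w.o.p., the defects of the straight cuts of $[u,v]$, $[u_1\one,v_1\one]$ and $[u_2\one,v_2\one]$. Cut either word at any index. Each term of $Z(u,v)$ which depends on letters on both sides can be split at a straight cut. The remainder is a defect, or the conditional expectation of a defect given $Y$. Defects are always at most $CN$. So Lemma \ref{lem:jn} applies with $4B$ and $p=\exp(-\Lambda^c)$. Taking $k$ to be a small power of $\Lambda$, we get, for every $\eps>0$,
\begin{equation}\label{eq:jnZ}
|Z(u,v)|\le\Lambda^\eps\big(B+\E|Z(u,v)|\big)\quad\text{w.o.p.}
\end{equation}

(a) By \eqref{eq:circ} and \eqref{eq:bias2}, it suffices to bound $\E|Z(u,v)|$. If $|v-u|\le\Lambda^{3/2}$, then \eqref{eq:azuma} gives the bound $C\Lambda^{3/4}$.

Otherwise, $h(v-u)/|v-u|\to0$ by \eqref{eq:curv}. Let $\delta$ be as in Lemma \ref{lem:crude}, decreased so that $\delta\le\min(\delta_0,1)$. Set
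\[
M=\lceil\Lambda^{\delta/2}\rceil,\qquad z_i=\lfloor u+i(v-u)/M\rfloor,\qquad Z_i=Z(z_{i-1},z_i).
\]
The difference $Z(u,v)-\sum_{i=1}^MZ_i$ is a signed sum of four centered defects of chains, two of them averaged over $X$. These chains are straight up to rounding, so \eqref{eq:bias2} gives
\begin{equation}\label{eq:split}
\E\Big|Z(u,v)-\sum_{i=1}^MZ_i\Big|\le CM\Lambda^{1-\delta_0}.
\end{equation}

By Lemma \ref{lem:crude}, $\E|Z_i|\le C\Lambda/M$. The vectors $z_i-z_{i-1}$, and the diagonal vectors associated with them, are admissible for $(C\Lambda M^{-\lambda},\lambda)$. So (A) and \eqref{eq:jnZ}, with $\eps$ small, give $|Z_i|\le\Lambda M^{-\lambda/2}$ w.o.p. Therefore
\[
\E Z_i^2\le C\Lambda^2M^{-1-\lambda/2}.
\]
The projections of the segments $[z_{i-1},z_i]$ on each axis have disjoint interiors, and all these projections have comparable lengths. Hence each $Z_i$ is independent of all but a bounded number of the others. It follows that $\E|\sum_iZ_i|\le C\Lambda M^{-\lambda/4}$. Together with \eqref{eq:split}, this proves (a), for $Z$ as well as for $Z'$.

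(b) For $Z$, combine \eqref{eq:jnZ}, (B) and (a). The diagonal segments in \eqref{eq:circ} have length at most $C(N^{1-\rho}+N^{a(\lambda)})$, and $a(\lambda)<1$. So (B) bounds their defects w.o.p. By Markov's inequality, the same bound, plus one, holds w.o.p.\ for their conditional expectations.
\end{proof}

\begin{lem}\label{lem:window}
Assume \eqref{eq:standing}, and let $\eps>0$. For admissible $w$, w.o.p., any two vertices $x\le x'$ of any geodesic from $0$ to $w$ satisfy $\Phi(x'-x)\le\Lambda^{1+\eps}$.
\end{lem}

\begin{proof}
Fix a chain $\pi=(0,x,x',w)$ such that
\[
\Lambda':=\Phi(x)+\Phi(x'-x)+\Phi(w-x')>\Lambda^{1+\eps}.
\]
The pair $(0,w)$ and the three consecutive pairs of $\pi$ are admissible for $(\Lambda',\lambda)$, up to constants. Their lengths are at most $N\le(\Lambda'^{1/\lambda})^{1/(1+\eps)}$. By Lemma \ref{lem:fluct}(b), their variables $Z'$ are w.o.p.\ at most $\Lambda'^{1-\delta}$ in absolute value.

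Expand $L(0,w)-L(\pi)$ using \eqref{eq:decomp}. The terms $T$ add up to the centered defect of a diagonal chain, which is at least $-3\Lambda$ by \eqref{eq:bias2}. Since $m(\pi)\ge\Lambda'$ and $m(w)\le2\Lambda$, w.o.p.
\[
L(0,w)-L(\pi)\ge\Lambda'-5\Lambda-4\Lambda'^{1-\delta}>0.
\]
So no geodesic contains both $x$ and $x'$. Take a union bound over $x$ and $x'$.
\end{proof}

\begin{lem}\label{lem:step}
Assume \eqref{eq:standing}. There is $\delta>0$ with the following property. For $w$ admissible and $z$ a straight cut of $[0,w]$, w.o.p., if some geodesic $\Gamma$ from $0$ to $w$ satisfies $\Phi(x'-x)\le\Lambda$ for all its vertices $x\le x'$, then $\Delta(0,z,w)\le\Lambda^{1-\delta}$.
\end{lem}

\begin{proof}
\emph{Choice of the scales.} Let $\eta$ be as in Lemma \ref{lem:fluct}(a), and let $\tau=\eta/8$. Fix
\[
0<\rho<\min(\lambda\tau,1-a(\lambda)),
\]
and let $\delta_1$ be given by Lemma \ref{lem:fluct}(b) for this $\rho$. Then fix
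\[
0<\theta<\tfrac12\min(\delta_0,\delta_1,\tau,\rho/\lambda),
\]
and set
\[
K=\Lambda^\theta,\quad\ell=N/K,\quad\ell'=\lceil N^{1-\rho}\rceil,\quad R'=(\Lambda\ell'^{\kappa-1})^{1/\kappa},\quad d=\lceil R'\Lambda^{-\tau}\rceil .
\]
Note that $R=o(\ell')$, $\ell'=o(\ell)$ and $R/d\le\Lambda^{2\tau}$.

\emph{Two chains.} We may assume that $z\ne0,w$. Divide $[0,z]$ into $\lceil|z|/\ell\rceil$ equal parts and $[z,w]$ into $\lceil|w-z|/\ell\rceil$ equal parts, and round down. This gives a chain $(s_0,\dots,s_k)$ through $z$, with $k\le K+2$ and
\[
\sum_i\Phi(s_i-s_{i-1})\le\Phi(w)+CK.
\]
Let $t_i$ be the first coordinate of $s_i$. All but at most two of the widths $t_i-t_{i-1}$ are at least $\ell/5$.

Choose vertices $0=u_0\le\dots\le u_k=w$ of $\Gamma$ with first coordinates $t_i$. Subadditivity gives $\sum_im(u_i-u_{i-1})\ge\Phi(w)$. When the two chains are compared using \eqref{eq:decomp}, only the terms $m$ and $Z'$ remain. Hence
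\begin{equation}\label{eq:twochains}
\Delta(0,z,w)\le\sum_{i=1}^k\big(Z'(u_{i-1},u_i)-Z'(s_{i-1},s_i)\big)+CK\Lambda^{1-\delta_0}.
\end{equation}

\emph{Rounding the random vertices.} All the vertices of $\Gamma$ satisfy $|h|\le CR$. Write $u=u_{i-1}$ and $v=u_i$. If $t_i-t_{i-1}\le2\ell'$, then $|Z'(u,v)|\le\Lambda^{1-\delta_1}$ w.o.p.

Otherwise, obtain $\hat u$ and $\hat v$ by moving $u$ and $v$ vertically, by less than $d$, to heights which are multiples of $d$. Let $p$ and $p'$ be vertices of $\Gamma$ with first coordinates $t_{i-1}+\ell'$ and $t_i-\ell'$. Since $\Gamma$ is a geodesic,
\begin{equation}\label{eq:round}
L(u,v)-L(\hat u,\hat v)\le[L(u,p)-L(\hat u,p)]+[L(p',v)-L(p',\hat v)].
\end{equation}
Let $x$ be any of the vectors $v-u$, $p-u$ and $v-p'$. Then $x_1\ge\ell'$ and $\Phi(x)\le\Lambda$. By \eqref{eq:curv}, the convex function $y\mapsto\Phi(x+y\e_2)$ takes values in $[0,C\Lambda]$ on $[-R',R']$. Hence, for $|y|\le d$, it differs from $\Phi(x)$ by at most $C\Lambda d/R'\le C\Lambda^{1-\tau}$.

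Insert \eqref{eq:decomp} in \eqref{eq:round}. Again only the terms $m$ and $Z'$ remain. The four pairs on the right have length at most $C\ell'$, so w.o.p.
\begin{equation}\label{eq:rounded}
Z'(u,v)\le Z'(\hat u,\hat v)+C\big(\Lambda^{1-\delta_1}+\Lambda^{1-\tau}+\Lambda^{1-\delta_0}\big).
\end{equation}

\emph{Summing over the blocks.} Let $\mathcal P_i$ be the deterministic set made of $(s_{i-1},s_i)$ and of all the possible pairs $(\hat u,\hat v)$ in the $i$th block. It has at most $C(R/d)^2\le C\Lambda^{\eta/2}$ elements. They are admissible up to constants and have length at most $C\ell$. Let $S_i=\max_{\mathcal P_i}|Z'|$. By Lemma \ref{lem:fluct}, for some $\delta_2>0$,
\[
\E S_i\le C\Lambda^{1-\eta/2},\qquad S_i\le B:=\Lambda^{1-\delta_2}\quad\text{w.o.p.}
\]

The variable $S_i$ depends only on letters whose indices are within $CR$ of $[t_{i-1},t_i]$. Among any three consecutive blocks, one has width at least $\ell/5$. So the $S_i$ with $i$ in a given class modulo $4$ are independent. Since
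\[
\E\exp(\min(S_i,B)/B)\le\exp(2\E S_i/B),
\]
Markov's inequality in each class gives, w.o.p.,
\[
\sum_iS_i\le CK\Lambda^{1-\eta/2}+4\Lambda^{1-\delta_2/2}.
\]
With \eqref{eq:twochains} and \eqref{eq:rounded}, this yields $\Delta(0,z,w)\le C(\Lambda^{1-\theta}+\Lambda^{1-\delta_2/2})$ w.o.p.
\end{proof}

\begin{prop}\label{prop:all}
Let $\beta^*<\lambda<1$. Then $G(\lambda)$ and the conclusion of Lemma \ref{lem:window} hold. Moreover, if $z$ and $w-z$ are admissible, then $\Delta(0,z,w)\le3\Lambda$ w.o.p.
\end{prop}

\begin{proof}
Clearly $G(\lambda)$ implies $G(\lambda')$ for $\lambda'>\lambda$. It also implies $G(\lambda')$ for $\lambda'<\lambda$ close enough to $\lambda$, since a vector admissible for $(\Lambda,\lambda')$ is admissible for $(\Lambda^{\lambda/\lambda'},\lambda)$. So the set where $G$ holds is an open interval $(\lambda_0,1)$, with $\lambda_0\le1/2$.

Suppose that $\lambda_0>\beta^*$. Then \eqref{eq:standing} holds for $\lambda_0$. Take $\delta$ from Lemma \ref{lem:step}, and $\eps>0$ with $(1+\eps)(1-\delta)<1$. Lemma \ref{lem:window}, followed by Lemma \ref{lem:step} with $\Lambda^{1+\eps}$ in place of $\Lambda$, gives $G(\lambda_0)$. This is a contradiction. Thus $G(\lambda)$ and \eqref{eq:standing} hold for every $\lambda\in(\beta^*,1)$.

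For the last assertion, \eqref{eq:decomp} gives
\[
\Delta(0,z,w)\le m(z)+m(w-z)+\Delta(0,z_1\one,w_1\one)+Z'(0,w)-Z'(0,z)-Z'(z,w).
\]
The first two terms add up to at most $2\Lambda+o(\Lambda)$. The third is $o(\Lambda)$ w.o.p., by $G(\lambda)$. So are the last three, by Lemma \ref{lem:fluct}(b) applied with an exponent in $(\beta^*,\lambda)$.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\Delta_n=\Delta(0,n\one,2n\one)$.

\smallskip
(i) Apply Proposition \ref{prop:all} with $N=2n$ and an exponent slightly larger than $\beta^*$. For every $\eps>0$, w.o.p., we have $\Delta_n\le n^{\beta^*+\eps}$ and, by \eqref{eq:curv},
\begin{equation}\label{eq:holder}
|h(x')-h(x)|^\kappa\le n^{\beta^*+\eps}|x'-x|^{\kappa-1}
\end{equation}
for all vertices $x\le x'$ of any geodesic from $0$ to $n\one$. Taking $x=0$ and $\eps<\lambda-\beta^*$ proves (i).

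\smallskip
(ii) Let $\theta=(\beta^*-\beta)/(2\kappa-1)$, and let $\eps>0$ be small. Choose $O(n^\theta)$ even levels between $0$ and $2n$, including both ends, with gaps $O(n^{1-\theta})$. For $n$ large, $s=n^{(\beta+\eps-1)/\kappa}$ satisfies the assumption of Theorem \ref{thm:level}, and $ns=n^{a(\beta+\eps)}$. By a union bound, with probability tending to one, all the geodesics satisfy
\[
|h|\le n^{a(\beta+\eps)+\theta+\eps}
\]
at all the chosen levels. By \eqref{eq:holder}, between two consecutive chosen levels, their heights vary by at most
\[
Cn^{a(\beta^*+\eps)-\theta(\kappa-1)/\kappa}.
\]
As $\eps\to0$, both exponents tend to $a(\beta)+\theta$.

\smallskip
(iii) Let $\beta^*=\beta$. By (ii), $\xi\le a(\beta)$. Suppose, for a contradiction, that $\PP(W_n\le n^\alpha)\to1$ for some $0<\alpha<a(\beta)$.

\emph{The case $\beta>0$.} As in \cite{Ch}, the point is that narrow geodesics can be rerouted cheaply. Fix a small $\eps\in(0,\beta/2)$. Since $\E\Delta_n=2D_n-D_{2n}$ and $D_n=o(n)$,
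\[
D_n=\sum_{j\ge0}2^{-j-1}\,\E\Delta_{2^jn}.
\]
By the definition of $\beta$, it follows that $\E\Delta_n\ge n^{\beta-\eps}$ for infinitely many $n$. We only consider such $n$. Since $\Delta_n\le2n$ always, and $\Delta_n\le n^{\beta+\eps}$ w.o.p.,
\begin{equation}\label{eq:big}
\PP\big(\Delta_n\ge n^{\beta-\eps}/2\big)\ge n^{-2\eps}/3.
\end{equation}

Take $\lambda=\beta+\eps$ and $\Lambda=n^{\beta-2\eps}$, with the corresponding $N\le n$ and $R$. Let $u$ and $w$ be vertices of a geodesic from $0$ to $2n\one$, with first coordinates $n-\lfloor N\rfloor$ and $n+\lfloor N\rfloor$. If $W_{2n}\le R$, then $n\one-u$ and $w-n\one$ are admissible up to constants. Superadditivity and Proposition \ref{prop:all} then give, w.o.p.,
\[
\Delta_n\le\Delta(u,n\one,w)\le C\Lambda<n^{\beta-\eps}/2.
\]
So \eqref{eq:big} implies
\begin{equation}\label{eq:wide}
\PP(W_{2n}>R)\ge n^{-2\eps}/4,\qquad R=n^{a(\beta+\eps)(\beta-2\eps)/(\beta+\eps)}.
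\end{equation}

Let $M=\lceil n^{3\eps}\rceil$ and $y=\lceil(2Mn)^\alpha\rceil$. If $\eps$ is small enough, then $R\ge3y$ for $n$ large. Consider the $M$ consecutive squares of side $2n$ on the diagonal between $0$ and $2Mn\one$. They are independent. By \eqref{eq:wide}, with probability tending to one, one of them has a geodesic $\Gamma$ between its diagonal corners which contains a vertex $x$ with $|h(x)|>3y$.

By assumption, also with probability tending to one, all the geodesics from $y\e$ to $2Mn\one+y\e$ have heights in $[y,3y]$, and all those from $-y\e$ to $2Mn\one-y\e$ have heights in $[-3y,-y]$. Say that $h(x)>3y$, and let $\Gamma_+$ be a geodesic of the first kind. The endpoints of $\Gamma$ have height $0$, so $\Gamma$ shares a vertex with $\Gamma_+$ before $x$ and another one after $x$. Replacing the part of $\Gamma_+$ between them by that of $\Gamma$ produces a geodesic of the first kind through $x$. This is a contradiction, and the case $h(x)<-3y$ is symmetric.

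\emph{The case $\beta=0$.} Let $y=\lfloor n^\alpha\rfloor+1$ and
\[
Q=L(0,n\one)+L(y\e,n\one+y\e)-L(0,n\one+y\e)-L(y\e,n\one).
\]
Exchanging ends, as in Lemma \ref{lem:basic}(a), shows that $Q$ is a non-negative integer. It also shows that, if $Q=0$, some geodesics for the first two terms share a vertex. By assumption, the probability of this tends to zero. Hence $\liminf\E Q\ge1$.

On the other hand, $\E Q=2f(y)$, where $f(j)=F(n\one)-F(n\one+j\e)$ is convex and $f(0)=0$. Let $y_0=\lfloor n^{a(0)}\rfloor$. Since $\beta^*=0$, \eqref{eq:curv} and \eqref{eq:bias} give $f(y_0)\le m(n\one+y_0\e)\le Cn^\eps$, for every $\eps>0$. With $\eps<a(0)-\alpha$,
\[
\E Q\le2\,\frac{y}{y_0}\,f(y_0)\to0,
\]
which is again a contradiction.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

Suppose that $\kappa=2$, the value conjectured in \cite{HX}. Corollary \ref{cor:equiv} then says that $\xi=3/4$ if and only if, for every $\eps>0$, $\gamma n-\E LC_n\ge n^{1/2-\eps}$ for infinitely many $n$.

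Suppose in addition that $\gamma n-\E LC_n$ has order $n^{1/3}$, as proposed in \cite{BC}. By Theorem \ref{thm:level}, at any given level the heights of the geodesics are then $O(n^{2/3})$ in probability, with no logarithmic factor. Theorem \ref{thm:main}(ii) gives $\xi\le13/18<3/4$ for the whole path. If also $\beta^*=1/3$, then $\xi=2/3$, whatever the order of the variance.

We have not decided whether \eqref{eq:conj} holds: under the curvature assumption, disproving it amounts to improving Alexander's bound by a power of $n$. The power savings of \cite{AB} use the independence of parallel blocks. For LCSs such blocks share their letters, so that argument does not apply as it stands. The curvature assumption itself is not proved here, and neither is the equality $\beta^*=\beta$. Theorem \ref{thm:level} needs neither of them, and Corollary \ref{cor:equiv} needs only the first.

\begin{thebibliography}{99}

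\bibitem{Al} K.~S. Alexander. The rate of convergence of the mean length of the longest common subsequence. \emph{Ann. Appl. Probab.} 4 (1994), 1074--1082.

\bibitem{AB} S. Armstrong and A. Bou-Rabee. Fluctuation bounds for rotationally invariant first-passage percolation. arXiv:2610.42124, 2026.

\bibitem{AD} A. Auffinger and M. Damron. A simplified proof of the relation between scaling exponents in first-passage percolation. \emph{Ann. Probab.} 42 (2014).

\bibitem{BSS} R. Basu, V. Sidoravicius and A. Sly. Rotationally invariant first passage percolation: concentration and scaling relations. arXiv:2312.14143, 2023.

\bibitem{BC} B. Bukh and C. Cox. Periodic words, common subsequences and frogs. \emph{Ann. Appl. Probab.} 32 (2022).

\bibitem{Ch} S. Chatterjee. The universal relation between scaling exponents in first-passage percolation. \emph{Ann. of Math.} 177 (2013).

\bibitem{GH} S. Ganguly and M. Hegde. Optimal tail exponents in general last passage percolation via bootstrapping \& geodesic geometry. arXiv:2007.03594, 2020.

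\bibitem{Ga} A.~M. Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.

\bibitem{Ho} C. Hoffman. Geodesics in first passage percolation. \emph{Ann. Appl. Probab.} 18 (2008).

\bibitem{HMa} C. Houdr\'e and J. Ma. On the order of the central moments of the length of the longest common subsequences in random words. In \emph{High Dimensional Probability VII}. Birkh\"auser, 2016.

\bibitem{HM} C. Houdr\'e and H. Matzinger. Closeness to the diagonal for longest common subsequences in random words. \emph{Electron. Commun. Probab.} 21 (2016).

\bibitem{HX} C. Houdr\'e and C. Xu. Concentration of geodesics in directed Bernoulli percolation. arXiv:1607.02219, 2016.

\bibitem{LM} J. Lember and H. Matzinger. Standard deviation of the longest common subsequence. \emph{Ann. Probab.} 37 (2009).

\bibitem{NP} C.~M. Newman and M.~S.~T. Piza. Divergence of shape fluctuations in two dimensions. \emph{Ann. Probab.} 23 (1995).

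\bibitem{Rh} W.~T. Rhee. On rates of convergence for common subsequences and first passage time. \emph{Ann. Appl. Probab.} 5 (1995).

\end{thebibliography}

\end{document}
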